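\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Single-qubit measurements lose a factor $n^{1-\varepsilon}$\\ on encoded phase states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of copies needed to learn and certify $n$-qubit pure states when each qubit is measured once, on its own, in a basis and an order that may depend on all earlier outcomes. For every fixed $\varepsilon>0$ and all large $n$, we show that some state requires $n^{1-\varepsilon}/\delta$ copies to certify to infidelity $\delta\in[1/n,1/2]$. Distinguishing fidelity $1-n^{-1+\varepsilon}$ with this state from fidelity $1/100$ requires superpolynomially many copies. Hence both the copy complexity $O(n/\delta)$ and the $1/n$ tolerance of the protocol of Gupta, He and O'Donnell are optimal up to a factor $n^{\varepsilon}$. We also give classes of $M$ pure states that require $n^{1-\varepsilon}\log M$ copies to learn to small constant error, whereas $O(\log M)$ copies suffice with general single-copy measurements. The hard instances are Gaussian-weighted phase states of constant degree, encoded by a non-explicit isometry.
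\end{abstract}

\section{Introduction}

The cost of learning a quantum state depends on which measurements are available. Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY} quantified this for phase states $2^{-n/2}\sum_x(-1)^{f(x)}\ket{x}$, where $f$ has degree $d$. They obtained sample complexity $\Theta(n^{d-1})$ for measurements entangled across copies, and $\Theta(n^d)$ for independent measurements of single copies. Their single-copy algorithm measures one \emph{qubit} at a time. So for these states, entanglement between copies saves a factor $n$, while entanglement within a copy saves nothing.

Is the second fact special to phase states? Recent work suggests that it may not be. Single-qubit measurements are nearly optimal for tomography of arbitrary pure states~\cite{GGHSS}. They also certify almost every pure state from few copies~\cite{HPS,CLSW,CLS}. Gupta, He and O'Donnell~\cite{GHO} proved that \emph{every} pure state can be certified to infidelity $\delta$ from $O(n/\delta)$ copies, by adaptively choosing bases in which the target becomes a phase state (see also~\cite{LZ}). Like the derivative sampling of~\cite{ABDY}, their test reads one relative phase per copy, and this costs a factor $n$. They asked whether this factor is necessary, both in the number of copies and in the tolerance of the test.

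We show that it is, up to $n^{\varepsilon}$, and that the same loss occurs in learning. Our hard instances are as follows. Let $\mu$ be the standard Gaussian distribution on $\RR^m$, rounded to a fine finite grid $\X$. Given an isometry $W:\CC^{\X}\to(\CC^2)^{\otimes n}$ and a real polynomial $f$ of degree $d$, the corresponding \emph{encoded degree-$d$ phase state} is
\begin{equation}\label{eq:encoded}
\ket{\psi_f}=W\sum_{X\in\X}\sqrt{\mu(X)}\,e^{if(X)}\ket{X}.
\end{equation}
The learner knows $W$. The encoding therefore has no effect on a learner who can measure a whole copy at once.

\subsection{Summary of contributions and applications}

A \emph{single-qubit protocol} receives copies one at a time and measures each qubit once, with an arbitrary single-qubit POVM. The next qubit and its POVM may depend on all previous outcomes, from this copy and from earlier ones. Classical computation and memory are unlimited.

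\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and $d\ge1$. For all sufficiently large $n$, there are $m$ and $W$ such that the following hold for single-qubit protocols that succeed with probability $2/3$.
\begin{enumerate}
\item[(a)] \emph{Certification.} For $1/n\le\delta\le1/2$, distinguishing $\ket{\psi_0}$ from pure states of fidelity at most $1-\delta$ with it requires $n^{1-\varepsilon}/\delta$ copies.
\item[(b)] \emph{Tolerance.} Distinguishing $\bra{\psi_0}\rho\ket{\psi_0}\ge1-n^{-1+\varepsilon}$ from $\bra{\psi_0}\rho\ket{\psi_0}\le1/100$, for mixed $\rho$, requires $n^{\omega(1)}$ copies.
\item[(c)] \emph{Learning.} Let $1/n\le\delta\le\delta_d$, where $\delta_d>0$ depends only on $d$. There is a class of $M$ encoded degree-$d$ phase states, with $n^{d-\varepsilon}\le\log_2M\le n^d$, that requires $n^{1-\varepsilon}(\log_2M)/\delta$ copies to learn to infidelity $\delta$.
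\end{enumerate}
All three bounds remain valid if the protocol may measure the rest of a copy jointly after measuring $n/2$ of its qubits.
\end{theorem}

Table~\ref{tab} compares these bounds with known algorithms.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Task & Any single-copy & Single-qubit, known & Single-qubit, this work\\
\hline
Certification, copies & $\Theta(1/\delta)$ & $O(n/\delta)$~\cite{GHO} & $\ge n^{1-\varepsilon}/\delta$\\
\hline
Infidelity tolerated & $\Theta(1)$ & $\Omega(1/n)$~\cite{GHO} & $\le n^{-1+\varepsilon}$\\
\hline
Learning $M$ states, copies & $O(\log M)$~\cite{HKP} & -- & $\ge n^{1-\varepsilon}\log M$\\
\hline
\end{tabular}
\caption{Worst-case bounds for pure states. The last two rows assume a small constant $\delta$, and the second row assumes polynomially many copies.}
\label{tab}
\end{table}

\paragraph{Certification.} The test of~\cite{GHO} accepts fidelity $1-\delta/(2n)$ and rejects fidelity $1-\delta$. Parts (a) and (b) determine the exponent of $n$ in both of its guarantees. Part (b) also rules out a robust single-qubit test for all states, whose existence was left open in~\cite{CLSW}. The published lower bounds that we know of restrict the protocol further. The exponential bound of~\cite{GHO} requires little adaptivity within a copy. The robustness bound of~\cite{CLSW} applies to tests that accept or reject using only a final measurement on a few qubits.

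\paragraph{Learning.} For constant $\delta$, classical shadows~\cite{HKP} learn the class in part (c) from $O(n^d)$ copies. Single-qubit protocols need $n^{d+1-2\varepsilon}$ copies. Thus entanglement within a copy can be worth almost the factor $n$ that~\cite{ABDY} found for entanglement between copies.

\subsection{Proof sketch}

\paragraph{Forcing the learner to learn too much.} The phase $f$ is visible only through interference between different points $X$. We build $W$ so that every single-qubit protocol locates $X$ to within distance $n^{O(\varepsilon)}$, whether it wants to or not. Typical points are at distance about $\sqrt m$, and $m$ is nearly $n$. So almost all the interference is lost. A random purification reduces this goal to a problem about mixed states $\rho_x$, with $x$ Gaussian: the posterior of $x$ must have small diameter for every measurement strategy.

\paragraph{Why an error-correcting code fails.} An adaptive protocol can keep any one chosen bit of $x$ undecided, by measuring along an axis orthogonal to the difference of the two conditional Bloch vectors. Against a random code, it can wait until two distant candidates dominate and then preserve both. So the posterior must never split into distant parts. We arrange this by revealing $x$ from coarse to fine, through the angles $s_\ell x_j$ with $s_1\ll s_2\ll\cdots$, as in phase estimation~\cite{Kitaev}. Each level is almost linear on the region that the previous level leaves undecided.

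\paragraph{Enforcing the order.} The protocol may try to read the fine levels first. To prevent this, we store level $\ell$ in $p_\ell$-body correlations on a sparse random hypergraph, with $p_1\ll p_2\ll\cdots$. Any set of $t$ qubits contains roughly a $(t/n)^{p_\ell}$ fraction of the edges, up to a small additive error. The levels therefore switch on in sequence, whichever qubits are measured. Fine levels do leak weakly ahead of time, but a Fourier argument shows that these leaks behave like independent noise.

\paragraph{Controlling the posterior.} At each level the protocol can avoid learning only a low-dimensional set of directions. In the analysis, we reveal these directions through noisy hints. The negative log-posterior is then strongly convex between typical points, though not globally. A transport inequality shows that the posterior is concentrated, and that it moves little when the hints are resampled. The undecided distance grows by only a constant factor per level.

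\subsection{Open questions}

\emph{Explicit states.} Our isometry is random, and we do not claim that it has a small circuit. Do the bounds hold for efficiently preparable states?

\emph{Sharper bounds.} Can the factor $n^{\varepsilon}$ be removed? Do the bounds extend to general LOCC protocols, which may return to a weakly measured qubit?

\paragraph{Organization.} Section~\ref{sec:prelim} collects tools. Section~\ref{sec:mixed} constructs the mixed states, and Section~\ref{sec:local} proves that their posterior localizes. Section~\ref{sec:pure} builds $W$. Section~\ref{sec:apps} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Implicit constants depend only on $\varepsilon$ and $d$, and $\tO$ hides powers of $\log n$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$, uniformly over protocols. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with negligible probability. Set
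\begin{gather*}
\beta=\frac{\varepsilon}{1000d},\qquad R=\lceil n^\beta\rceil,\qquad L=\lceil1/\beta\rceil+1,\qquad m=\lfloor n/R^{390}\rfloor,\\
\theta=R^{-200},\qquad \Delta=R^{19},\qquad k=R^{100},\qquad \tau=R^{8},\\
s_\ell=R^{\ell-4},\qquad p_\ell=40^\ell,\qquad t_\ell=\lfloor nR^{-1/(2p_\ell)}\rfloor .
\end{gather*}
Then $\theta^2n/m=\Theta(R^{-10})$, $\tau s_\ell^2=R^{2\ell}$, and $t_1<\dots<t_L\le n/2$ for large $n$.

\subsection{Measurements}

A \emph{strategy} is the part of a protocol that acts on one copy. Refining a POVM loses no information, so we take its elements to be $\pi_o(I+u_o\cdot\sigma)$. Here $\sigma$ is the vector of Pauli matrices, the $u_o\in\RR^3$ are unit vectors, $\pi$ is a distribution, and $\sum_o\pi_ou_o=0$. We identify the outcome on qubit $i$ with its Bloch vector $u_i$. Randomized strategies are mixtures of deterministic ones, so it suffices to analyze the latter.

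Suppose a transcript $Y$ has measured the set $S$. Its probability on a state $\rho$ is a factor independent of $\rho$, times
\begin{equation}\label{eq:lik}
\Tr\Big[\rho\bigotimes_{i\in S}(I+u_i\cdot\sigma)\Big].
\end{equation}
We write $Y_\ell$ for the transcript of the first $t_\ell$ measurements.

\subsection{Useful lemmas}

A \emph{matching} in a hypergraph is a set of pairwise disjoint edges.

\begin{lemma}[Cluster expansion~\cite{KP}]\label{lem:cluster}
Suppose each edge of a finite hypergraph meets at most $D$ edges, itself included. Let $Z(w)=\sum_{\text{matchings }\mathcal M}\prod_{e\in\mathcal M}w_e$. For complex $w$ with all $|w_e|\le1/(3D)$, we have $Z(w)\ne0$ and $\log Z(w)=\sum_\nu c_\nu w^\nu$, where
\[
\sum_{\nu:\,\nu_e\ge1}|c_\nu|(3D)^{-|\nu|}\le1\qquad\text{for every }e.
\]
Here $|\nu|$ is the total degree. The terms of degree at most two are $\sum_ew_e-\frac12\sum_{e\cap e'\ne\emptyset}w_ew_{e'}$, where the last sum is over ordered pairs and includes $e=e'$.
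\end{lemma}

\begin{lemma}[Matrix Freedman inequality~\cite{Tropp}]\label{lem:freedman}
Let $A=\sum_tA_t$ be a sum of $N\times N$ martingale differences with $\|A_t\|\le b$. Suppose that $\sum_t\EE[A_tA_t^\top\mid\text{past}]$ and $\sum_t\EE[A_t^\top A_t\mid\text{past}]$ have norm at most $v^2$. Then $\Pr[\|A\|\ge y]\le2N\exp(-y^2/(2v^2+2by/3))$.
\end{lemma}

\begin{lemma}[Transport inequality~\cite{CE}]\label{lem:transport}
Let $\nu$ have density proportional to $e^{-V}$ on $\RR^N$, where $V(\xi)-|\xi|^2/2$ is bounded and Lipschitz. Let $\nu'$ have bounded density with respect to $\nu$. There is a coupling of $\xi\sim\nu$ and $\xi'\sim\nu'$ such that
\[
\EE\big[V(\xi')-V(\xi)-\nabla V(\xi)\cdot(\xi'-\xi)\big]\le\KL(\nu'\,\|\,\nu).
\]
\end{lemma}

This lemma does not require $V$ to be convex. Its proof takes the Brenier map $T$ from $\nu$ to $\nu'$ and writes $\KL(\nu'\|\nu)=\EE[V(T)-V-\log\det\nabla T]$. It then uses $\log\det\nabla T\le\Tr(\nabla T-I)$ and integrates by parts.

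For distributions $p,q$, let $H^2(p,q)=1-\sum_o\sqrt{p_oq_o}$.

\begin{lemma}\label{lem:hell}
Let $P,Q$ be two laws of a finite sequence. Let $H_t^2$ be the value of $H^2$ on the two conditional laws of the $t$-th entry given the past. Then $\mathrm{TV}(P,Q)\le1/50+10^4\,\EE_P\sum_tH_t^2$.
\end{lemma}
\begin{proof}
Halt both processes just before $\sum_tH_t^2$ would exceed $10^{-4}$. By backward induction, the halted laws have $H^2\le10^{-4}$, so their total variation distance is at most $1/50$. Markov's inequality bounds the probability of halting under $P$.
\end{proof}

\section{Mixed states that reveal their parameter in order}\label{sec:mixed}

Our main technical result is the following. We construct the states in this section and finish the proof in the next.

\begin{theorem}\label{thm:local}
There are $n$-qubit states $\rho_x$, $x\in\RR^m$, with two properties.
\begin{enumerate}
\item[(i)] Each $\rho_x$ is a mixture of product states whose factors have eigenvalues $1/4$ and $3/4$.
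\item[(ii)] Let $x$ be standard Gaussian and measure one copy of $\rho_x$ with any strategy. Then there is an estimator with $|x-\hat x(Y_L)|=O(R^{51})$ w.o.p.
\end{enumerate}
\end{theorem}

\subsection{Construction}

\paragraph{Features.} The feature vector $z=z(x)\in\RR^{2mL}$ has $L$ \emph{levels}. Level $\ell$ consists of the pairs $(\cos s_\ell x_j,\sin s_\ell x_j)$ for $j\in[m]$. Let $\Pi_\ell$, $\Pi_{\le\ell}$ and $\Pi_{>\ell}$ be the coordinate projections onto the indicated levels.

To \emph{detach} $(\ell,j)$ means to replace the angle $s_\ell x_j$ by an independent uniform angle. Order the pairs $(\ell,j)$ by decreasing $\ell$, and then by $j$. A \emph{hybrid distribution} of $z$ is obtained by taking $x$ Gaussian and detaching an initial segment of this order. There are $mL+1$ hybrids, including the true distribution.

\paragraph{Hypergraphs.} Level $\ell$ has a $p_\ell$-uniform hypergraph on the $n$ qubits. Each of its edges $e$ carries, for every $\alpha\in\{1,2,3\}^e$, a unit vector $a_{e,\alpha}$ supported on level $\ell$. Sums over $a$ range over all these indexed vectors. We write $a\sim a'$ if the indices are distinct and their edges intersect or coincide.

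\begin{lemma}\label{lem:design}
The hypergraphs and vectors can be chosen so that the following hold.
\begin{enumerate}
\item[(D1)] Each qubit lies in $O(\Delta)$ edges. Distinct edges, of any levels, share at most one qubit.
\item[(D2)] Let $|S|=t_\ell$. Each level up to $\ell$ has at least $\Delta n/(5\sqrt R)$ edges inside $S$. Each level above $\ell$ has at most $n$ edges with at most one qubit outside $S$.
\item[(D3)] Every subfamily of $N$ vectors satisfies $\|\sum aa^\top\|=O(1+N\log n/m)$.
\item[(D4)] For every orthogonal projector $Q$ of rank $k$,
\[
\sum_a\Big|a^\top Qa-\frac{\Tr(Q\Pi_{\mathrm{level}(a)})}{2m}\Big|+\sum_{a\sim a'}|a^\top Qa'|\le\frac{kn}{m}.
\]
\item[(D5)] Under every hybrid distribution, $\max_a|a\cdot z|\le\frac12\log n$ w.o.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Delta n$ independent uniform edges for each level, and fix $S$ of size $t_\ell$. For levels up to $\ell$, the first count in (D2) has mean at least $\Delta n/(2\sqrt R)\gg n$. For higher levels, the second count has mean $O(\Delta nR^{-19.9})=o(n)$. Chernoff bounds therefore allow a union bound over all $S$. They also bound the degrees. The expected number of pairs of edges sharing two qubits is $O(\Delta^2)$. Deleting those edges gives (D1) and (D2).

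Give each vector independent entries $\pm1/\sqrt{2m}$ on its level. An $N\times2m$ random sign matrix has norm $O(\sqrt N+\sqrt m+y)$ except with probability $2e^{-y^2}$. A union bound over subfamilies gives (D3). For each fixed $z$ with $|\Pi_\ell z|^2=m$, Hoeffding's inequality gives the bound in (D5) w.o.p.\ over the vectors. Averaging over $z$ and applying Markov's inequality gives (D5) for all hybrids.

For (D4), split the terms into $O(\Delta)$ groups so that no vector occurs in two terms of a group. Each group has $N=O(\Delta n)$ terms $|\Tr(QA)|$. The matrices $A$ in a group are independent, and each is $aa'^\top$ or $aa^\top-\EE aa^\top$. A second moment calculation gives $\EE|\Tr(QA)|=O(\sqrt k/m)$. By symmetrization and contraction, with independent signs,
\[
\EE\sup_Q\sum_A|\Tr(QA)|\le O(N\sqrt k/m)+4k\,\EE\Big\|\sum_A\pm A\Big\|=O(\Delta n\sqrt k/m)+\tO\big(k\sqrt{\Delta n/m}\big).
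\]
The last step uses Lemma~\ref{lem:freedman}. The total over all groups is $o(kn/m)$, so Markov's inequality gives (D4).
\end{proof}

\paragraph{The states.} Let $[y]$ be $y$ truncated to $[-\log n,\log n]$. For any $z\in\RR^{2mL}$, define
\[
H_e(z)=\theta\sum_{\alpha}[a_{e,\alpha}\cdot z]\bigotimes_{i\in e}\sigma_{\alpha_i},\qquad
\rho(z)=2^{-n}\sum_{\text{matchings }\mathcal M}\ \prod_{e\in\mathcal M}H_e(z).
\]
The matchings may use edges of all levels. Set $\rho_x=\rho(z(x))$. The likelihood~\eqref{eq:lik} of $\rho(z)$ is
\begin{equation}\label{eq:Z}
Z_Y(z)=\sum_{\mathcal M\text{ inside }S}\ \prod_{e\in\mathcal M}w_e,\qquad
w_e=\theta\sum_\alpha[a_{e,\alpha}\cdot z]\prod_{i\in e}u_{i,\alpha_i}.
\end{equation}
Since $w_e=\tO(\theta)$, Lemma~\ref{lem:cluster} applies with $D=O(\Delta)$.

To prove Theorem~\ref{thm:local}(i), take independent uniform $\omega_i\in\{\pm1\}^3$. Let $Z^\omega$ be the polynomial~\eqref{eq:Z} with $S=[n]$ and $u_i=2\sqrt3\,\omega_i$. It has mean one, and it is positive by Lemma~\ref{lem:cluster}. Expanding the product gives
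\[
\rho(z)=\EE_\omega\Big[Z^\omega\bigotimes_i\frac12\Big(I+\frac{\omega_i\cdot\sigma}{2\sqrt3}\Big)\Big].
\]
So $\rho(z)$ is a state of the required form for every real $z$.

\subsection{The likelihood}

Let $\K=\{z\in\CC^{2mL}:\max_a|a\cdot z|\le\log n\}$, a convex set. For real $z\in\K$ there is no truncation, so
\[
w_e=\theta\,b_e\cdot z,\qquad b_e=\sum_\alpha a_{e,\alpha}\prod_{i\in e}u_{i,\alpha_i}.
\]
We extend $Z_Y$ to $\K$ as a polynomial. By Cauchy--Schwarz, $b_eb_e^\top\preceq\sum_\alpha a_{e,\alpha}a_{e,\alpha}^\top$.

An edge is \emph{completed by} the last of its qubits to be measured. Let $g_i$ be the sum of $b_e$ over the edges completed by $i$, and put
\[
B_\ell=\theta^2\sum_{i\text{ measured in }Y_\ell}g_ig_i^\top .
\]
These matrices depend only on the transcript, and $0\preceq B_1\preceq\dots\preceq B_L$.

\begin{lemma}\label{lem:hess}
Run any strategy on $\rho(z_0)$, for any real $z_0$. Then w.o.p., for every $\ell$,
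\begin{gather}
\sup_{z\in\K}\|\nabla^2\log Z_{Y_\ell}(z)+B_\ell\|=O(R^{-10}),\label{eq:G1}\\
\|B_\ell\|=\tO(R^9),\qquad\|\Pi_{>\ell}B_\ell\Pi_{>\ell}\|=\tO(R^{-10}).\label{eq:G2}
\end{gather}
Moreover, the restriction of $B_\ell$ to the first $\ell$ levels always has fewer than $k$ eigenvalues below $\tau$.
\end{lemma}

We call $Y_\ell$ \emph{good} if Eqs.~(\ref{eq:G1},\ref{eq:G2}) hold at all checkpoints up to $\ell$.

\begin{proof}
\emph{A martingale bound.} Consider a sum of terms $c\,aa'^\top$ with $a\sim a'$, built up during the measurement. Call it \emph{fresh} if it obeys three rules. Each ordered pair is inserted at most once. It is inserted when a qubit in one of its two edges is measured, by a decision made before the outcome $u$ is seen. Its coefficient is $c=v\cdot u$, where $|v|\le1$ and $v$ is also fixed before $u$ is seen. We claim that a fresh sum has norm at most $n/m$ w.o.p.

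Measuring one more qubit adds $O(\Delta)$ edges. By Lemma~\ref{lem:cluster}, this changes $\log Z_Y(z_0)$ by $\tO(\theta\Delta^2)$. So the conditional mean of $u$ has norm $\tO(\theta\Delta^2)$. For unit vectors $y,y'$, (D1) and (D3) give
\[
\sum_{a\sim a'}|a\cdot y|\,|a'\cdot y'|=\tO(\Delta^2n/m).
\]
The conditional means therefore contribute $\tO(\theta\Delta^4n/m)=o(n/m)$. What remains is a martingale with $O(\Delta^2)$ terms per step. Both of its predictable variations have norm $O(\Delta^3)\|\sum_aaa^\top\|=\tO(\Delta^4n/m)$. By Lemma~\ref{lem:freedman}, its norm is $\tO(\Delta^2\sqrt{n/m})=o(n/m)$ w.o.p. This proves the claim.

\emph{Proof of Eq.~\eqref{eq:G1}.} The quadratic part of $-\log Z_Y$ has Hessian $\theta^2\sum_{e\cap e'\neq\emptyset}b_eb_{e'}^\top$. The pairs completed by the same qubit sum to $B_\ell$. For any other pair, the last qubit of $e\cup e'$ lies in exactly one of the two edges. Those pairs therefore contribute $\theta^2$ times a fresh sum.

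Now consider the terms of degree at least three. By Lemma~\ref{lem:cluster}, their Hessian in the variables $w$ has absolute row sums at most
\[
\sum_{\nu:\,\nu_e\ge1,\ |\nu|\ge3}|c_\nu|\,|\nu|^2\,\|w\|_\infty^{|\nu|-2}=\tO(\theta\Delta^3).
\]
Their Hessian in $z$ thus has norm $\tO(\theta^3\Delta^3)\|\sum_eb_eb_e^\top\|=o(\theta^2n/m)$.

\emph{Proof of Eq.~\eqref{eq:G2}.} Say that $e\ni i$ is \emph{ready for} $i$ if all of $e\setminus\{i\}$ was measured by time $t_\ell$ and before $i$. We allow $i$ to be still unmeasured. An edge is ready for at most one qubit. For $\gamma\in\{1,2,3\}$, put
\[
g_{i,\gamma}=\sum_{e\text{ ready for }i}\ \sum_{\alpha:\,\alpha_i=\gamma}a_{e,\alpha}\prod_{i'\in e\setminus\{i\}}u_{i',\alpha_{i'}} .
\]
For measured $i$ we have $g_i=\sum_\gamma u_{i,\gamma}g_{i,\gamma}$. Hence $B_\ell\preceq\theta^2\sum_{i\in[n]}\sum_\gamma g_{i,\gamma}g_{i,\gamma}^\top$.

Expand the right side. Distinct edges through $i$ share no other qubit. Their cross term appears when the last qubit of $(e\cup e')\setminus\{i\}$ is measured while $i$ is unmeasured, and it is linear in that outcome. So the cross terms form a fresh sum. The terms with $e=e'$ are at most $\sum aa^\top$, taken over edges with at most one unmeasured qubit. There are $O(\Delta n)$ such edges in all, and $O(n)$ on the levels above $\ell$. Now (D3) gives both bounds.

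\emph{Small eigenvalues.} Let $Q$ be a projector of rank $k$ supported on the first $\ell$ levels. Expand $\Tr(QB_\ell)$ in the vectors $a$. For each edge, $\sum_\alpha\prod_{i\in e}u_{i,\alpha_i}^2=1$. So (D2) and (D4) give
\[
\Tr(QB_\ell)\ge\theta^2\Big(\frac{\Delta n}{5\sqrt R}\cdot\frac k{2m}-\frac{kn}m\Big)=\Omega(kR^{8.5})>k\tau .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
Suppose $\max_a|a\cdot z|\le\frac12\log n$, and run any strategy on $\rho(z)$. Then w.o.p.\ every entry of $\nabla\log Z_{Y_\ell}(z)$ is $\tO(R^{4.5})$, and the entries on levels above $\ell$ are $\tO(R^{-5})$.
\end{lemma}
\begin{proof}
Let $v$ be a coordinate vector. Put $y=\pm R^{-4.5}$ if $v$ lies in the first $\ell$ levels, and $y=\pm R^5$ otherwise. Then $z+yv\in\K$. The likelihood ratio $Z_{Y_\ell}(z+yv)/Z_{Y_\ell}(z)$ has mean one, so its logarithm is at most $\log^2n$ w.o.p. On good transcripts, this logarithm is at least $y\,v\cdot\nabla\log Z_{Y_\ell}(z)-\tO(1)$.
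\end{proof}

\section{Localization of the posterior}\label{sec:local}

Fix a strategy. Let $P_\ell$ be the projector onto the eigenvectors with eigenvalue below $\tau$ in Lemma~\ref{lem:hess}. It depends only on $Y_\ell$, has rank less than $k$, and is supported on the first $\ell$ levels. It satisfies
\begin{equation}\label{eq:fill}
\Pi_{\le\ell}B_\ell\Pi_{\le\ell}+\tau P_\ell\succeq\tau\,\Pi_{\le\ell}.
\end{equation}
Define the \emph{hints} $h_\ell=P_\ell(z+\zeta_\ell/\sqrt\tau)$, where the $\zeta_\ell$ are independent standard Gaussian vectors. The hints are used only in the analysis, and the strategy never sees them. Adding Gaussian observations to gain convexity is familiar from stochastic localization~\cite{Eldan}.

\subsection{Removing the fine levels}

\begin{lemma}\label{lem:detach}
Fix $\ell\in[L]$, and let $\tilde x=x+\zeta/s_{\ell+5}$ with $\zeta$ an independent standard Gaussian vector. Detaching all levels above $\ell+5$ changes the law of $(Y_\ell,h_1,\dots,h_\ell,\tilde x)$ by a negligible amount in total variation.
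\end{lemma}

\begin{proof}
It suffices to compare consecutive hybrids, which differ at one pair $(\ell',j)$ with $\ell'>\ell+5$. Condition on the other coordinates of $x$ and on the angles already detached. By (D5), we may assume that the coordinates other than $j$ contribute at most $\frac23\log n$ to each $|a\cdot z|$. By Lemma~\ref{lem:hess}, we may discard transcripts that are not good.

Fix a value of the data $(Y_\ell,h_1,\dots,h_\ell,\tilde x_j)$. Let $G(y,\phi)$ be the joint density of this value and of $x_j=y$, when the angle at $(\ell',j)$ is set to $\phi$. The two hybrids give the data the densities
\[
\int G(y,s_{\ell'}y)\,dy\qquad\text{and}\qquad\int\EE_\phi\, G(y,\phi)\,dy .
\]
The function $G$ is a product of $Z_{Y_\ell}$ and Gaussian densities. It is entire in $y$, and $y$ enters $z$ only through the levels below $\ell'$.

Let $b=1/s_{\ell'-1}\le1/s_{\ell+5}$, and consider $|\mathrm{Im}\,y|\le b$. Then $z\in\K$. Its imaginary part has norm $O(R^{-5})$ on the first $\ell$ levels and $O(1)$ on the others. Expand $\log Z_{Y_\ell}$ around $\mathrm{Re}\,z$. The linear term is purely imaginary, and Eqs.~(\ref{eq:G1},\ref{eq:G2}) bound the remainder by $\tO(1/R)$. Hence $|Z_{Y_\ell}(z)|\le2Z_{Y_\ell}(\mathrm{Re}\,z)$. Similarly, the moduli of the Gaussian densities exceed their values at the real parts by a factor $\exp O(\tau R^{-10}+b^2+b^2s_{\ell+5}^2)=O(1)$.

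Since $\rho(\mathrm{Re}\,z)$ is a state, it follows that for each $\phi$ the function $|G(y\pm ib,\phi)|$ has total mass $O(1)$ over real $y$ and the data. Write $G(y,\phi)=\sum_{q\in\mathbb Z}G_q(y)e^{iq\phi}$. The two densities differ by
\[
\sum_{q\ne0}\int G_q(y)e^{iqs_{\ell'}y}\,dy .
\]
Shift the $q$-th contour to $\mathrm{Im}\,y=b\,\mathrm{sign}(q)$. As $bs_{\ell'}=R$, the total variation distance is $O(\sum_{q\ne0}e^{-|q|R})$, which is negligible.
\end{proof}

\subsection{Induction over the levels}

\begin{lemma}\label{lem:induct}
For each $0\le\ell\le L$, there are a function $c_\ell$ of $(Y_\ell,h_1,\dots,h_\ell)$ and functions $\hat c_\ell,\hat h_\ell$ of $Y_\ell$ alone such that w.o.p.
\begin{equation}\label{eq:induct}
\|x-c_\ell\|_\infty\le R^{1-\ell},\qquad|c_\ell-\hat c_\ell|=O(R^{51}),\qquad|h_\ell-\hat h_\ell|=O(s_\ell R^{51}).
\end{equation}
\end{lemma}

Since $\sqrt m\,R^{1-L}\le1$, the choice $\hat x=\hat c_L$ proves Theorem~\ref{thm:local}(ii).

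\begin{proof}
For $\ell=0$, set $c_0,\hat c_0,h_0,\hat h_0$ to zero, and also put $c_{-1}=0$. Now let $\ell\ge1$ and assume the lemma for smaller values.

\textbf{Step 1: a modified model.} Detach all levels above $\ell+5$. Then replace each uniform angle by $\log n$ times a standard Gaussian, which is negligibly far from uniform modulo $2\pi$. Collect these Gaussians in a vector $\kappa$. Now $z$ is a smooth function of the standard Gaussian vector $\xi=(x,\kappa)$. We have $\|\tilde x-x\|_\infty\le R^{-\ell}$ w.o.p. So by Lemma~\ref{lem:detach}, the earlier cases of Eq.~\eqref{eq:induct} hold in this model, with the first bound doubled. We work in this model until the last sentence of the proof.

We run Steps 2 and 3 twice, first with $q=\ell-1$ and then with $q=\ell$. Each run uses the bounds in Eq.~\eqref{eq:induct} for $c_{q-1}$ and $h_1,\dots,h_q$. The first run will supply the bound on $h_\ell$ that the second run needs.

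Given $Y_\ell$ and $h=(h_1,\dots,h_q)$, the posterior $\nu_h$ of $\xi$ has density proportional to $e^{-V_h}$, where
\[
V_h(\xi)=\tfrac12|\xi|^2+\Psi_h(z(\xi)),\qquad
\Psi_h(z)=-\log Z_{Y_\ell}(z)+\frac\tau2\sum_{i\le q}|h_i-P_iz|^2 .
\]
Call $(\xi,Y_\ell,h)$ \emph{typical} if the following hold:
\begin{itemize}
\item $Y_\ell$ is good, $\max_a|a\cdot z|\le\frac12\log n$, and $|h|\le n$;
\item the bounds on $c_{q-1}$ and $h_1,\dots,h_q$ just mentioned are satisfied;
\item the entries of $\nabla\Psi_h(z)$ are $\tO(R^{4.5})$, and are $\tO(R^{-5})$ on levels above $\ell$.
\end{itemize}
The hints add to the gradient a Gaussian vector supported on the first $q$ levels, with entries of variance $O(\tau)$. So by Lemma~\ref{lem:score}, the triple is typical w.o.p. Call $(Y_\ell,h)$ \emph{regular} if $\xi\sim\nu_h$ is typical except with probability $\eta$. By Markov's inequality, there is a negligible $\eta$ for which $(Y_\ell,h)$ is regular w.o.p.

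\textbf{Step 2: convexity between typical points.} Let $(\xi,Y_\ell,h)$ and $(\xi',Y_\ell,h')$ be typical. Write $dx=x'-x$, and define $d\kappa,d\xi,dz$ in the same way. Let $dc$ be the difference of the two values of $c_{q-1}$. We claim that
\begin{equation}\label{eq:convex}
V_h(\xi')-V_h(\xi)-\nabla V_h(\xi)\cdot d\xi\ \ge\ R^{2q}\Big(\frac{|dx|^2}{20}-\frac{|dc|^2}4\Big).
\end{equation}
Let $J$ be the Jacobian of $z$ at $\xi$. The left side equals
\begin{equation}\label{eq:three}
\tfrac12|d\xi|^2+\big[\Psi_h(z')-\Psi_h(z)-\nabla\Psi_h(z)\cdot dz\big]+\nabla\Psi_h(z)\cdot(dz-J\,d\xi).
\end{equation}

The segment from $z$ to $z'$ lies in $\K$, so Eq.~\eqref{eq:G1} applies along it. For $q\ge1$, we use $B_\ell\succeq B_q$ together with
\[
dz^\top B_q\,dz\ge\tfrac12\,dz^\top\Pi_{\le q}B_q\Pi_{\le q}\,dz-dz^\top\Pi_{>q}B_q\Pi_{>q}\,dz ,
\]
which holds for any positive semidefinite matrix. By Eqs.~(\ref{eq:G2},\ref{eq:fill}) at checkpoint $q$, the bracket in Eq.~\eqref{eq:three} is at least
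\[
\frac\tau4|\Pi_q\,dz|^2-\tO(R^{-10})|dz|^2 .
\]
For $q=0$ the same bound holds without its first term. Also $|dz|^2=\tO(s_{\ell+5}^2|dx|^2+|d\kappa|^2)$.

Each entry of $z$ depends on just one entry of $\xi$. By Taylor's theorem and the entrywise gradient bounds, the last term of Eq.~\eqref{eq:three} has absolute value
\[
\tO\big(R^{4.5}s_\ell^2+R^{-5}s_{\ell+5}^2\big)|dx|^2+\tO(R^{-5})|d\kappa|^2 .
\]
The errors in $d\kappa$ are absorbed by $\frac12|d\xi|^2$. The errors in $dx$ total $\tO(R^{2\ell-3})|dx|^2=o(R^{2q})|dx|^2$. For $q=0$, this already proves Eq.~\eqref{eq:convex}.

For $q\ge1$, a coordinate with $|dx_j|\le1/s_q$ contributes at least $s_q^2\,dx_j^2/4$ to $|\Pi_q\,dz|^2$. Any other coordinate has $|dx_j|>R^{4-q}$. Both $x_j$ and $x'_j$ are within $2R^{2-q}$ of their respective centers $c_{q-1,j}$, so such a coordinate has $|dx_j|\le2|dc_j|$. Therefore
\[
\frac\tau4|\Pi_q\,dz|^2\ge\frac{R^{2q}}{16}\big(|dx|^2-4|dc|^2\big),
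\]
and Eq.~\eqref{eq:convex} follows.

\textbf{Step 3: concentration and stability.} We insert Eq.~\eqref{eq:convex} into Lemma~\ref{lem:transport}. First we dispose of atypical points. The function $\Psi_h(z(\xi))$ is bounded and Lipschitz, with constants polynomial in $n$. So every measure used below has density at most $e^{\mathrm{poly}(n)}$ with respect to the Gaussian, and hence has polynomially bounded fourth moments. Both sides of Eq.~\eqref{eq:convex} are at most $\mathrm{poly}(n)(1+|d\xi|^2)$ in absolute value. By Cauchy--Schwarz, an event of negligible probability contributes negligibly to their expectations.

\emph{Concentration.} Let $(Y_\ell,h)$ be regular, and let $F$ be a $1$-Lipschitz function of $x$. Suppose an event $A$ has $\nu_h(A)\ge\max(\sqrt\eta,e^{-\log^2n})$, and let $\nu'$ be $\nu_h$ conditioned on $A$. A sample from $\nu'$ is typical w.o.p., and $\KL(\nu'\|\nu_h)\le\log^2n$. Here $dc=0$, so Lemma~\ref{lem:transport} gives a coupling with $\EE|dx|^2\le21R^{-2q}\log^2n$. Thus conditioning on $A$ moves the mean of $F$ by less than $5R^{-q}\log n$. Taking $A$ to be a tail event of $F$, as in Marton's argument~\cite{Marton}, we conclude that
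\begin{equation}\label{eq:conc}
|F-\EE_{\nu_h}F|\le5R^{-q}\log n\qquad\text{w.o.p.\ under }\nu_h .
\end{equation}

\emph{Stability.} Let $(Y_\ell,h)$ and $(Y_\ell,h')$ both be regular. They share a transcript, so $|dc|=O(R^{51})$ and $|h_i-h'_i|=O(s_iR^{51})$. Couple $\nu_h$ and $\nu_{h'}$ by Lemma~\ref{lem:transport}, and put $\Gamma^2=\EE|dx|^2$. The logarithm of $d\nu_{h'}/d\nu_h$ is $\tau\sum_i(h'_i-h_i)\cdot P_iz$ plus a constant. The map $x\mapsto P_iz$ is $2s_i$-Lipschitz. Hence
\[
\KL(\nu_{h'}\|\nu_h)+\KL(\nu_h\|\nu_{h'})=\tau\sum_{i\le q}(h_i'-h_i)\cdot\EE[P_i\,dz]=O(R^{2q}R^{51}\Gamma).
\]
Both divergences are nonnegative. So Eq.~\eqref{eq:convex} gives $\Gamma^2=O(R^{51}\Gamma+R^{102})$, that is, $\Gamma=O(R^{51})$. Consequently, for every $1$-Lipschitz vector-valued function $F$ of $x$,
\begin{equation}\label{eq:stab}
|\EE_{\nu_h}F-\EE_{\nu_{h'}}F|=O(R^{51}).
\end{equation}

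\textbf{Step 4: closing the induction.} Take $q=\ell-1$. Given $Y_\ell$, the vector $P_\ell z$ is a $2s_\ell$-Lipschitz function of $x$ with values in a space of dimension less than $k$. By Eq.~\eqref{eq:conc}, it is w.o.p.\ within $\tO(s_\ell\sqrt k)=O(s_\ell R^{51})$ of its mean under $\nu_h$. For each transcript that admits regular hints, fix one such value $h^*$. Let $\hat h_\ell$ be the mean of $P_\ell z$ under $\nu_{h^*}$. By Eq.~\eqref{eq:stab}, $|P_\ell z-\hat h_\ell|=O(s_\ell R^{51})$ w.o.p. The noise in $h_\ell$ has norm $\tO(\sqrt{k/\tau})$ w.o.p., which is smaller. This proves the third bound in Eq.~\eqref{eq:induct}.

Now take $q=\ell$. Let $c_\ell$ be the mean of $x$ under $\nu_h$. Let $\hat c_\ell$ be its value at one fixed regular choice of hints for the given transcript. Eq.~\eqref{eq:conc} gives $\|x-c_\ell\|_\infty\le5R^{-\ell}\log n$ w.o.p., and Eq.~\eqref{eq:stab} gives the second bound. Finally, Lemma~\ref{lem:detach} carries all three bounds back to the true model.
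\end{proof}

\section{Encoded phase states}\label{sec:pure}

Let $\X$ be the grid of spacing $2^{-\lceil\log^2n\rceil}$ in $[-n,n]^m$. Let $X$ be the grid point nearest to the Gaussian vector $x$, and let $\mu$ be its law. Then $|\X|=2^{o(n)}$, and $|X-x|$ is negligible w.o.p. Set $r=R^{52}$.

We now replace the mixed states by Gaussian random vectors with the same covariance. The idea that random pure states act like mixed states under single-qubit measurements goes back to~\cite{GFE,BMW}. Superpositions that such measurements decohere also underlie the nonadaptive lower bound in~\cite{GHO}.

\begin{prop}\label{prop:sim}
There is an isometry $W$ with the following property. Consider any strategy that measures $t_L$ qubits one at a time and then measures the rest arbitrarily. There is a random distribution $\nu$ on $\X$ such that:
\begin{enumerate}
\item[(i)] the law of $\nu$ does not depend on $f$;
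\item[(ii)] the support of $\nu$ has diameter at most $r$ and lies in the ball $|X|\le2\sqrt m$;
\item[(iii)] up to negligible total variation distance, the outcome of the strategy on $\ket{\psi_f}$ can be generated, without knowing $f$, by sampling $\nu$ and measuring one copy of
\[
\ket{\nu,f}=\sum_X\sqrt{\nu(X)}\,e^{if(X)}\ket X .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\rho_X=\EE[\rho_x\mid X]$. Define a linear map $\Phi$ by taking the vectors $\Phi\ket X$ to be independent circular complex Gaussians with covariances $\rho_X$. Let $E$ be a product of rank-one projectors on at most $n/2$ qubits, tensored with the identity on the rest.

For a unit vector $v\in\CC^\X$, the vector $E\Phi v$ is Gaussian with covariance $\Sigma=\sum_X|v_X|^2E\rho_XE$. Theorem~\ref{thm:local}(i) gives $\Tr\,\Sigma\ge4^{-n}$ and $\|\Sigma\|\le(3/4)^{n/2}\,\Tr\,\Sigma$. By Bernstein's inequality, except with probability $2\exp(-\Omega((4/3)^{n/4}))$,
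\begin{equation}\label{eq:iso}
|E\Phi v|^2=\big(1\pm(3/4)^{n/8}\big)\sum_X|v_X|^2\,\Tr(E\rho_X).
\end{equation}
The pairs $(E,v)$ have a $2^{-4n}$-net of size $\exp O(n^2+n|\X|)$. So we can fix $\Phi$ that satisfies Eq.~\eqref{eq:iso} on this net. The case $E=I$ gives $\|\Phi\|\le2$. It follows that Eq.~\eqref{eq:iso} holds for all $(E,v)$, with twice the error.

In particular, $\Phi$ is within $2^{-\Omega(n)}$ of an isometry $W$. More generally, $E\Phi=A_ED_E$, where $D_E$ is diagonal with entries $\sqrt{\Tr(E\rho_X)}$ and $A_E$ is within $2^{-\Omega(n)}$ of an isometry.

So, up to error $2^{-\Omega(n)}$, the first $t_L$ measurements on $\ket{\psi_f}$ act as follows. The transcript $Y_L$ has the same law as in Theorem~\ref{thm:local}(ii), for every $f$. The remaining qubits hold an isometric image of $\ket{\nu,f}$, where $\nu$ is the posterior of $X$ given $Y_L$. Finally, restrict $\nu$ to the points with $|X-\hat x(Y_L)|\le r/2$ and $|X|\le2\sqrt m$, and use a point mass at $0$ if there are none. By Theorem~\ref{thm:local}(ii), this adds a negligible error.
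\end{proof}

\section{Applications}\label{sec:apps}

We now prove Theorem~\ref{thm:main}. It suffices to consider protocols that use $T=\mathrm{poly}(n)$ copies. We may then replace every copy by the simulation in Proposition~\ref{prop:sim}. Our parameters satisfy
\begin{equation}\label{eq:ratio}
m/r^2=\Omega(n/R^{494})\ge n^{1-\varepsilon/2}.
\end{equation}
For real $g$, we have $|\EE_\nu e^{ig}|\ge\EE_\nu\cos(g-\EE_\nu g)\ge1-\frac12\mathrm{Var}_\nu(g)$. Measurement cannot decrease fidelity. So for any one strategy, the simulated outcome laws $p_f$ satisfy
\begin{equation}\label{eq:H}
H^2(p_f,p_{f+g})\le\tfrac12\,\EE\,\mathrm{Var}_\nu(g).
\end{equation}
When computing fidelities below, we omit the negligible effect of rounding $x$ to $X$.

\subsection{Certification}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $f_j(x)=\sqrt{2\delta}\,x_j$. Then $|\langle\psi_0|\psi_{f_j}\rangle|^2=e^{-2\delta}\le1-1.2\,\delta$. By Eq.~\eqref{eq:H} and the diameter bound, every strategy has $\sum_{j\le m}H^2(p_0,p_{f_j})\le\delta r^2$.

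Apply Lemma~\ref{lem:hell} with $P$ the law of the outcomes on $\ket{\psi_0}$, and average over $j$. For some $j$, the outcomes on $\ket{\psi_0}$ and $\ket{\psi_{f_j}}$ have total variation distance at most $1/50+10^4T\delta r^2/m$. Success requires distance $1/3-o(1)$. Hence $T=\Omega(m/(\delta r^2))$, and Eq.~\eqref{eq:ratio} completes the proof.
\end{proof}

\subsection{Tolerance}

We use moment matching, as in classical lower bounds for property estimation~\cite{WY}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $N=\lceil\log n\rceil$ and $b=m/(r^2N^2R)$. Take the nodes $y_0=10$ and $y_j=bj^2$ for $1\le j\le N$. Lagrange interpolation gives weights with $P(0)=\sum_j\lambda_jP(y_j)$ for every polynomial $P$ of degree at most $N$. Here $\lambda_0>0$, and for $j\ge1$,
\[
|\lambda_j|=\frac{10}{bj^2-10}\cdot\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le\frac{40}{bj^2}.
\]
Move the negative weights to the left side and normalize. This gives distributions $\pi_0,\pi_1$ on $[0,bN^2]$ with the same first $N$ moments. The first has mass at least $1-70/b$ at $0$. The second is supported on $[10,bN^2]$.

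For $\iota\in\{0,1\}$, draw $y\sim\pi_\iota$ and then a Gaussian vector $w\in\RR^m$ with covariance $(y/m)I$. Let $\varrho_\iota$ be the average of $\ket{\psi_f}\bra{\psi_f}$ for $f(x)=w\cdot x$. Its fidelity with $\ket{\psi_0}$ is $\EE e^{-|w|^2}=\EE(1+2y/m)^{-m/2}$. This is at least $1-70/b\ge1-n^{-1+\varepsilon}$ for $\varrho_0$, and below $1/100$ for $\varrho_1$.

Fix $\nu$ and a point $X_0$ in its support. Up to a global phase, $\ket{\nu,f}$ has amplitudes $\sqrt{\nu(X)}\,e^{iw\cdot(X-X_0)}$. Replace the exponential by its Taylor polynomial of degree $N$. The expected squared error in the state is at most
\[
\frac{(2N+1)!!}{((N+1)!)^2}\Big(\frac{bN^2r^2}m\Big)^{N+1}\le(2/R)^{N+1},
\]
which is negligible. After this replacement, the averaged density matrix depends only on the moments of $w$ up to degree $2N$. These moments agree for $\iota=0$ and $\iota=1$. So every strategy has negligibly different outcome laws on $\varrho_0$ and $\varrho_1$. A hybrid argument over the $T$ copies completes the proof.
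\end{proof}

\subsection{Learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $K=\binom md$, so that $n^{d-\varepsilon}\le K\le n^d$. Write $x_J=\prod_{j\in J}x_j$. For $b\in\{\pm1\}^K$, put
\[
f_b(x)=10\sqrt{\delta/K}\sum_{|J|=d}b_J\,x_J .
\]
The class consists of the $M=2^K$ states $\ket{\psi_{f_b}}$.

Suppose $b$ and $b'$ differ in at least $K/10$ places. Then $g=f_b-f_{b'}$ has variance $v\in[40\delta,400\delta]$ under the Gaussian measure. Let $g'$ be an independent copy of $g$. By Gaussian hypercontractivity,
\[
1-|\EE e^{ig}|^2=\EE[1-\cos(g-g')]\ge v-O(9^dv^2)\ge20\delta ,
\]
provided $\delta_d$ is small enough. Given the learner's output, let $\hat b$ index the class member nearest to it in trace distance. If the output has infidelity at most $\delta$, then $\ket{\psi_{f_{\hat b}}}$ has infidelity at most $4\delta$ with the true state. So $\hat b$ is wrong in fewer than $K/10$ places. A successful learner therefore makes at most $(0.4+o(1))K$ errors in expectation.

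On the other hand, any two points in the support of $\nu$ satisfy
\[
\sum_{|J|=d}(X_J-X'_J)^2\le|X^{\otimes d}-X'^{\otimes d}|^2\le d^2r^2(4m)^{d-1}.
\]
Let $b^J$ be $b$ with entry $J$ flipped. By Eq.~\eqref{eq:H}, every strategy has $\sum_JH^2(p_{f_b},p_{f_{b^J}})=O(\delta r^2/m)$. By Lemma~\ref{lem:hell}, the outcomes on $b$ and $b^J$ have total variation distance at most $1/50+O(T\delta r^2/(mK))$ on average over $J$.

If this average is at most $1/10$, then for uniform $b$ every estimator makes at least $0.45K$ errors in expectation. This contradicts the previous paragraph. Hence $T=\Omega(Km/(\delta r^2))$, and Eq.~\eqref{eq:ratio} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABDY} S.~Arunachalam, S.~Bravyi, A.~Dutt, T.~J.~Yoder. Optimal algorithms for learning quantum phase states. arXiv:2208.07851.
\bibitem{BMW} M.~J.~Bremner, C.~Mora, A.~Winter. Are random pure states useful for quantum computation? \emph{Phys.\ Rev.\ Lett.} 102, 2009.
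\bibitem{CLS} A.~Coladangelo, J.~Li, J.~Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184.
\bibitem{CLSW} A.~Coladangelo, J.~Li, J.~Slote, E.~Wu. The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. arXiv:2602.11616.
\bibitem{CE} D.~Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canad.\ J.\ Math.} 69, 2017.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom.\ Funct.\ Anal.} 23, 2013.
\bibitem{GGHSS} S.~Grewal, M.~Gupta, W.~He, A.~Sen, M.~Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.
\bibitem{GFE} D.~Gross, S.~T.~Flammia, J.~Eisert. Most quantum states are too entangled to be useful as computational resources. \emph{Phys.\ Rev.\ Lett.} 102, 2009.
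\bibitem{GHO} M.~Gupta, W.~He, R.~O'Donnell. Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355.
\bibitem{HKP} H.-Y.~Huang, R.~Kueng, J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem{HPS} H.-Y.~Huang, J.~Preskill, M.~Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. arXiv:2404.07281.
\bibitem{Kitaev} A.~Yu.~Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\bibitem{KP} R.~Koteck\'y, D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm.\ Math.\ Phys.} 103, 1986.
\bibitem{LZ} Y.~Li, H.~Zhu. Universal and efficient quantum state verification via Schmidt decomposition and mutually unbiased bases. Preprint, 2025.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans.\ Inform.\ Theory} 32, 1986.
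\bibitem{Tropp} J.~A.~Tropp. Freedman's inequality for matrix martingales. \emph{Electron.\ Commun.\ Probab.} 16, 2011.
\bibitem{WY} Y.~Wu, P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann.\ Statist.} 47, 2019.
\end{thebibliography}

\end{document}
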